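# Universality and the limits of the basic information theorem for fitness preferential attachment networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a growing tree with i.i.d. vertex colours from a finite alphabet. A newcomer of colour $b$ joins a vertex of colour $a$ and in-degree $k$ with probability proportional to $\gamma(a,b)\phi(k)+\beta(a,b)$, where $\gamma\ge0$ and $\beta>0$. For $\phi(k)=k$ we prove a strong law for the empirical degree and pair measure, and an asymptotic equipartition property. For $\phi(k)=k^\alpha$, with any $0<\alpha<1$, we show that a tree with enough colours can imitate an arbitrary dynamical system. Fix a continuous compactly supported vector field, a finitely supported initial law and a continuous $[0,1]$-valued observable. The colours can be chosen so that, with probability arbitrarily close to one, the degree distribution and the rescaled information per vertex follow that observable along an approximate orbit for all large times, on a logarithmic clock. In particular, the proportion of leaves can swing forever between nearly $1/2$ and nearly $1$, or stay near a random value with any prescribed law on $[1/2,1]$, and equipartition fails. The same happens for some increasing concave rules that are affine for all $k\ge2$.

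**Keywords:** asymptotic equipartition property, preferential attachment, random coloured tree, relative entropy, universality, stochastic approximation.

## 1. Introduction

This paper asks how far the asymptotic equipartition property (AEP) extends among fitness preferential attachment (P.A.) networks. The AEP says that typical outputs of a source have nearly the same log-probability, so that one number governs their compression. For a P.A. network it rests on a law of large numbers for degrees and colours.

In these networks each new vertex draws a colour independently of the past. It then chooses a parent with weight $f(k,a,b)$, which depends on the parent's in-degree $k$ and on both colours. Doku-Amponsah, Mettle and Narh-Ansah (2013) considered $f=\gamma(a,b)k+\beta(a,b)$ with $\gamma+\beta$ constant. They proposed to pass from a large deviation bound to a weak law, and from there to an AEP. Their statement needs a correction: the negative log-likelihood contains $\log(n-1)!$, which their last step treats as $o(n)$. Compare the entropy expansion in (Łuczak, Magner and Szpankowski, 2016). We therefore study the linear term that remains when $\log(n-1)!$ is removed.

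With one colour, the degree distribution converges for both linear and sublinear rules. See (Rudas, Tóth and Valkó, 2007) and, for a related model, (Dereich and Mörters, 2009).

Jordan (2013) treated several colours when the weight is a colour kernel times the degree, using stochastic approximation and a Lyapunov function. Antunes, Banerjee, Bhamidi and Pipiras (2023) found the local limit of that model and left the sublinear case open.

Ben-Hamou, Broutin and Cazaux (2026) took two colours and a colour kernel times a power of the degree. They proved convergence for small exponents and conjectured it for all exponents in $[0,1]$.

Random limits and cycling are known when a vertex's colour depends on its neighbours; see (Antunović, Mossel and Rácz, 2016) and (Haslegrave and Jordan, 2018). That feedback is absent when the colours are i.i.d.

Here we show that no general law of large numbers or AEP holds in the sublinear regime. We keep the pair-dependent coefficients $\gamma,\beta$ and replace $k$ by $k^\alpha$, for any $\alpha\in(0,1)$. The degree distribution of the whole tree can then follow any prescribed dynamics (Theorem 2.1), and so can its information content (Theorem 3.2). For affine rules, in contrast, we prove the strong law and the AEP with no condition on $\gamma+\beta$ (Theorem 3.1). Changing an affine rule only at in-degrees $0$ and $1$ can destroy both (Corollary 3.3). Our examples use many colours and are not of product form, so they do not decide the two-colour conjecture above.

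The proof builds an analogue circuit out of rare colours. Sublinearity provides amplifiers: a few edges can turn leaves into hubs, and these hubs then steer a far larger flow of edges. The result is in the spirit of Smale's (1976) theorem that competing species can have arbitrary dynamics. The use of amplification to prevent back-reaction between components is familiar from biochemical circuits (Del Vecchio, Ninfa and Sontag, 2008).

## 2. Universality of the empirical degree distribution

Let $\mathcal N=\{0,1,\dots\}$, let $\mu$ be a strictly positive law on a finite alphabet $\mathcal X$, and let $f:\mathcal N\times\mathcal X^2\to(0,\infty)$ be an *attachment rule*. The coloured trees $T_n$ on $\{1,\dots,n\}$ grow as follows.

- The colours $X_1,X_2,\dots$ are i.i.d. with law $\mu$, and vertex $1$ is the root.
- Vertex $n+1$ joins $v\le n$ with probability proportional to $f(d_n(v),X_v,X_{n+1})$, where $d_n(v)$ is the number of children of $v$ in $T_n$.

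Let $p_n(k,a)$ be the proportion of vertices of $T_n$ with in-degree $k$ and colour $a$. Put
$$\bar p_n(k)=\sum_a p_n(k,a),\qquad Z_n(b)=\sum_{k,a}f(k,a,b)\,p_n(k,a).$$
Let $k_n$ and $a_n$ be the in-degree in $T_n$ and the colour of the parent of vertex $n+1$, and let $b_n=X_{n+1}$. The *empirical degree and pair measure* $M_n$ is the empirical law of $(k_i,a_i,b_i)$, $i<n$. We write $\|\cdot\|$ for total variation distance and $|\cdot|$ for the maximum norm on $\mathbb R^d$.

Call $\phi:\mathcal N\to[0,\infty)$ *admissible* if it is nondecreasing, regularly varying with index $\alpha\in[0,1)$, and
$$\phi(0)=0,\qquad 1=\phi(1)<\phi(2).$$
Examples are $k^\alpha$ with $0<\alpha<1$, $\log_2(1+k)$ and $\min(k,2)$.

Let $\mathsf g_x(k)=x^k/(1+x)^{k+1}$ be the geometric law with mean $x\in[0,1]$. Thus $\mathsf g_1$ is the limiting degree law of uniform attachment, and $\mathsf g_0$ is that of a star. An *$\varepsilon$-orbit* of a vector field $V$ is a bounded measurable path $y:[0,\infty)\to\mathbb R^d$ with
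$$\Big|y(t)-y(s)-\int_s^tV(y(r))\,dr\Big|\le\varepsilon\qquad\text{whenever }0\le s\le t\le s+1/\varepsilon .$$

**Theorem 2.1.** *Let $\phi$ be admissible. Let $V:\mathbb R^d\to\mathbb R^d$ be continuous with compact support, let $\psi:\mathbb R^d\to[0,1]$ be continuous, let $\nu$ be a finitely supported law on $\mathbb R^d$, and let $\varepsilon>0$. There are a finite alphabet, a colour law, strictly positive matrices $\gamma,\beta$, and constants $N,c,\kappa>0$ such that the following holds for the rule $\gamma\phi+\beta$, and more generally for every rule $f$ with*
$$|f(k,a,b)-\gamma(a,b)\phi(k)-\beta(a,b)|\le\kappa(1+k)\quad\text{for all }k,a,b.\tag{1}$$
*There is a random variable $Y$ with law $\nu$, determined by the colours. With probability at least $1-\varepsilon$ there is an $\varepsilon$-orbit $y$ of $V$ with $|y(0)-Y|\le\varepsilon$ and*
$$\|\bar p_n-\mathsf g_{x_n}\|\le\varepsilon\quad\text{for all }n\ge N,\qquad\text{where }x_n=\psi\big(y(c\log(n/N))\big).\tag{2}$$

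The tree starts from one vertex and the rule does not change with time. The distribution in (2) is that of the whole tree with its colours erased.

## 3. The basic information theorem and its failure

Let $P(T_n)$ be the probability of the observed labelled coloured tree. Then $-\log P(T_n)=\log(n-1)!+nI_n$, where
$$I_n=-\frac1n\sum_{i\le n}\log\mu(X_i)-\frac1n\sum_{i<n}\log\frac{f(k_i,a_i,b_i)}{Z_i(b_i)}.\tag{3}$$
The AEP is the assertion that $I_n$ converges to a constant. We write $H(\cdot)$ for entropy and $H(\cdot\|\cdot)$ for relative entropy.

For an affine rule $f=\gamma k+\beta$ and a probability vector $x$ on $\mathcal X$, put
$$Z_b(x)=\sum_a\big(\gamma(a,b)x_a+\beta(a,b)\mu(a)\big),\qquad F_a(x)=\sum_b\mu(b)\frac{\gamma(a,b)x_a+\beta(a,b)\mu(a)}{Z_b(x)}.$$

**Theorem 3.1.** *Let $f=\gamma k+\beta$ with $\gamma\ge0$ and $\beta>0$. Then $F$ has a unique fixed point $x^*$. Set $\bar f(k,a)=\sum_b\mu(b)f(k,a,b)/Z_b(x^*)$ and*
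$$p^*(k,a)=\frac{\mu(a)}{1+\bar f(k,a)}\prod_{i<k}\frac{\bar f(i,a)}{1+\bar f(i,a)},\qquad M^*(k,a,b)=p^*(k,a)\,\mu(b)\,\frac{f(k,a,b)}{Z_b(x^*)}.$$
*Almost surely $p_n\to p^*$ and $M_n\to M^*$ in total variation, and $I_n$ converges to the finite constant $H(\mu)-H(M^*\,\|\,p^*\otimes\mu)$.*

When $\gamma+\beta$ is constant, $x^*=\mu$.

**Theorem 3.2.** *In Theorem 2.1, the network and a constant $L\ge1/\varepsilon$ can be chosen so that, on the same event,*
$$|I_n/L+1-x_n|\le\varepsilon\qquad\text{for all }n\ge N.\tag{4}$$

**Corollary 3.3.** *Consider either the rules $\gamma\phi+\beta$ with a given admissible $\phi$, or the rules that are strictly increasing and concave in $k$ and affine for $k\ge2$. Let $\varepsilon>0$. Each of the following holds with probability at least $1-\varepsilon$ for some network in the chosen class.*

*(a) The proportion of leaves has $\liminf\bar p_n(0)\le\frac12+\varepsilon$ and $\limsup\bar p_n(0)\ge1-\varepsilon$. Moreover $\limsup I_n-\liminf I_n\ge1/\varepsilon$.*

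*(b) The inequalities in (2) and (4) hold for all $n\ge N$ with $x_n=\chi$, where $\chi$ has any prescribed law on $[0,1]$.*

*(c) They hold for $N\le n\le Ne^{1/c}$ with $x_n=\chi(c\log(n/N))$, where $\chi$ has any prescribed law on the continuous paths $[0,1]\to[0,1]$.*

*In (b) and (c), $\chi$ is defined on an extension of the probability space.*

Take $\chi$ uniform on $\{0,1\}$ in (b), with $\varepsilon$ small. Then no deterministic sequence $h_n$ makes $I_n-h_n\to0$ in probability. The weak law for $M_n$ fails too, because $M_n\{k=0\}=\frac n{n-1}(1-\bar p_n(0))$. Hence $M_n$ satisfies no large deviation upper bound with a good rate function that has a single zero. By (a), even almost sure convergence to a random limit can fail.

## 4. Proofs of the theorems

Sections 4.1 and 4.2 design a deterministic circuit. Sections 4.3 and 4.4 realise it with colours. Until Section 4.7, $\phi$ is admissible and $q=\alpha/(1-\alpha)$.

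### 4.1 Circuits

Let $\xi$ be the birth process that starts at $1$ and jumps from $k$ to $k+1$ at rate $\phi(k)$. Put
$$m(\tau)=\mathbb E\,\phi(\xi(\tau)),\qquad h(\theta)=\int_0^\infty e^{-r}m(\theta r)\,dr,\qquad K(r)=\frac{r^qe^{-r}}{\Gamma(1+q)}\mathbf 1_{\{r>0\}}.$$

**Lemma 4.1.** *The function $m$ is finite, continuous, nondecreasing and regularly varying with index $q$. For $\theta\ge1$ and $\tau\ge0$,*
$$m(\theta\tau)\le C(1+\tau)^{q+1}m(\theta).$$
*As $\theta\downarrow0$, $h(\theta)=1+(\phi(2)-1)\theta+O(\theta^2)$.*

**Proof.** We use standard facts on regular variation (Bingham, Goldie and Teugels, 1987, §1.5). The sum $\Phi(k)=\sum_{1\le i<k}1/\phi(i)$ is regularly varying with index $1-\alpha$. So $\phi=\Psi\circ\Phi$ on $k\ge1$, with $\Psi$ nondecreasing and regularly varying with index $q$.

The process $\Phi(\xi(\tau))-\tau$ is a martingale with variance at most $\tau$. Since $\phi(k)(e^{s/\phi(k)}-1)\le e^s-1$ for $k\ge1$ and $s\ge0$, we also have $\mathbb Ee^{s\Phi(\xi(\tau))}\le e^{(e^s-1)\tau}$. Hence $\Phi(\xi(\tau))/\tau\to1$ in probability, with an exponential moment that is bounded for $\tau\ge1$. Potter's bound gives $m(\tau)\sim\Psi(\tau)$, and the claims about $m$ follow.

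Finally, $h(\theta)$ is the mean of $\phi(\xi)$ at an independent exponential time of mean $\theta$. By that time there is a first jump with probability $\theta/(1+\theta)$, and a second with probability $O(\theta^2)$. Given a second jump, the mean of $\phi(\xi)$ is bounded for $\theta\le1$, by lack of memory. ∎

A *circuit* has inputs $1,\dots,J$ and finitely many *cells*. The cells are *amplifiers*, linearly ordered *gates*, and one *output* $o$.

Each input carries a signal $\ell_j=e_j:\mathbb R\to[0,1]$, and there is a supply signal $\ell_0\equiv1$. Each cell $a$ has a *leak* $\lambda_a>0$, with $\lambda_o=1$, and a *drive* $U_a=\sum_bA_{ab}\ell_b$. A gate also has $\Theta_a=\sum_bB_{ab}\ell_b$. All coefficients are nonnegative. The sums omit $b=o$, and when $a$ is a gate they omit all gates $b\ge a$.

The signal of a cell is $\ell_a=1/(\lambda_a+v_a)$, where its *value* is
$$v_a(t)=\begin{cases}\displaystyle\int_0^\infty e^{-r}U_a(t-r)\,m\Big(\int_{t-r}^t\Theta_a\Big)dr&\text{for a gate},\\[2mm] (K*U_a)(t)&\text{for an amplifier},\\[1mm] \displaystyle\frac1{\Gamma(1+q)}\int_0^\infty e^{-r}U_o(t-r)\Big(\int_{t-r}^t\ell_o\Big)^qdr&\text{for }a=o.\end{cases}\tag{5}$$
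A *solution* is a family of nonnegative measurable signals satisfying these equations on all of $\mathbb R$.

For uniformly bounded signals, the right sides of (5) are bounded and equicontinuous in $t$; to see this, integrate in the variable $t-r$. The Arzelà–Ascoli theorem and dominated convergence give the following *compactness principle*. Suppose a uniformly bounded sequence of signal families satisfies the equations with errors tending to zero locally uniformly, and its inputs converge almost everywhere. Then, along a subsequence, the cell signals converge locally uniformly to a solution.

Suppose some gates are fed constant signals $x=(x_1,\dots,x_{d'})$ from inputs or amplifiers. Each gate then has the constant value $U_ah(\Theta_a)$. A nonnegative combination of $1$, the $x_i$ and the gate signals is a function of $x$, which we call a *static response*.

**Lemma 4.2.** *On a compact subset of $[0,\infty)^{d'}$, every strictly positive continuous function is a uniform limit of static responses.*

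**Proof.** The uniform closure $\mathcal C$ of the static responses is a convex cone containing $1$ and the coordinates. Let $U,\Theta\in\mathcal C$ with $U>0$. Adding a gate and letting its leak tend to zero gives $1/(Uh(\Theta))\in\mathcal C$. The case $\Theta=0$ shows that $\mathcal C$ contains the reciprocals of its strictly positive members. So $Uh(\Theta)\in\mathcal C$. By iteration and Lemma 4.1,
$$Ue^{\Theta}=\lim_{j\to\infty}U\,h\Big(\frac{\Theta}{j(\phi(2)-1)}\Big)^j\in\mathcal C.$$
Using reciprocals again, $e^F\in\mathcal C$ for every $F$ in the linear space $\mathcal C-\mathcal C$. In particular, this space contains all exponentials of linear functions, so it is dense by the Stone–Weierstrass theorem. As $\mathcal C$ is closed, $e^F\in\mathcal C$ for every continuous $F$. ∎

### 4.2 A circuit that integrates a vector field

Two amplifiers in a loop act as a slow integrator.

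**Lemma 4.3.** *There is a finite signed measure $W$ on $\mathbb R$, of total mass $1/(2+2q)$, with the following property. Let $\delta$ be small and let $G:\mathbb R\to[\frac12,\frac52]$ be continuous. Suppose that bounded continuous functions $y,z\ge0$ satisfy*
$$z=K*\big((1-\delta)y+\delta G\big),\qquad \frac1y=\delta^2+K*\frac1{\delta^2+z}.\tag{6}$$
*Then $\frac14\le y\le3$ and, uniformly in $t$, $G$ and the solution,*
$$y=z+O(\delta),\qquad z'=\delta\,W*(G-y)+O(\delta^2).$$

**Proof.** The second equation gives $y\le\delta^2+\sup z$, so the first gives $\sup z\le\frac52+\delta$. Similarly $y\ge\inf z-9\delta^2$, so $\inf z\ge\frac12-9\delta$. This proves the bounds on $y$ and shows that $y=1/(K*z^{-1})+O(\delta^2)$, where $z^{-1}=1/z$.

The distributional derivative $K'$ is a finite measure of mass zero. Thus $z$ is $C^1$, and $\omega=\sup|z'|$ is bounded uniformly in $\delta$.

We claim that $\omega\to0$ uniformly as $\delta\to0$. Otherwise, translating and passing to a limit gives a nonconstant Lipschitz solution $z:\mathbb R\to[\frac12,\frac52]$ of
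$$z=K*\frac1{K*z^{-1}}.\tag{7}$$
We exclude this by the Choquet–Deny argument. Fix $s\ne0$ and let $\varrho=\sup_tz(t+s)/z(t)$. A further limit of translates gives a solution $\tilde z$ with $\tilde z(t+s)\le\varrho\tilde z(t)$ for all $t$, and equality at $t=0$. The right side of (7) is homogeneous of degree one. It is also strictly increasing in the past of $z$, because $K>0$ on $(0,\infty)$. So equality holds for all $t\le0$, and the two-sided bounds force $\varrho=1$. As $s$ was arbitrary, $z$ is constant. This proves the claim.

Taylor expansion about $z(t)$ gives $1/(K*z^{-1})=K*z+O(\omega^2)$. With $K_2=K*K$ we obtain
$$z-K_2*z=K*E,\qquad E:=\delta(G-y)+y-K*z=\delta(G-y)+O(\omega^2+\delta^2).$$
The left side equals $\bar K_2*z'$, where $\bar K_2(r)=\mathbf 1_{\{r>0\}}\int_r^\infty K_2$. Add this identity to its derivative. With $\iota$ the unit mass at $0$, the result is
$$(\iota-K_2+\bar K_2)*z'=(K+K')*E.$$

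The Fourier transform of the measure on the left is $(1-\hat K_2(u))(1+1/(iu))\ne0$ for $u\neq0$, and it equals $2+2q$ at $u=0$. Wiener's lemma says that a measure in $\iota+L^1(\mathbb R)$ with nowhere vanishing transform has a convolution inverse of the same form. Let $W$ be that inverse convolved with $K+K'$. Then $W$ has mass $1/(2+2q)$ and $z'=W*E$.

It follows that $\omega\le C(\delta+\omega^2)$. Since $\omega\to0$, we get $\omega=O(\delta)$, and both estimates follow. ∎

Let $\mathbf e_j$ be the $j$th unit vector of $\mathbb R^J$.

**Proposition 4.4.** *Let $V$ be continuous with $|V|\le\frac14$. Suppose that its support and the points $y^1,\dots,y^J$ lie in $[\frac54,\frac74]^d$. Let $\psi:\mathbb R^d\to(0,1)$ be continuous, $0<\varepsilon<1$ and $R>0$. There are a circuit, $d$ of its amplifier signals $y=(y_1,\dots,y_d)$, and $c>0$ with the following property. Every solution with inputs $e(t)=\mathbf e_j\mathbf 1_{\{t<t_*\}}$, where $-\infty\le t_*\le R$, satisfies:*

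*(a) the path $s\mapsto y(s/c)$, $s\ge0$, is an $\varepsilon$-orbit of $V$;*

*(b) $|y(0)-y^j|\le\varepsilon$ if $t_*\ge-R$;*

*(c) $|\ell_o(t-r)-\psi(y(t))|\le\varepsilon$ for all $t\in\mathbb R$ and $0\le r\le1/\varepsilon$.*

**Proof.** *Construction.* Let $Q=[1,2]^d$, $Q'=[\frac14,3]^d$ and $\varepsilon'=\varepsilon^2/4$. Let $\Pi$ be the coordinatewise projection onto $Q$. Choose a continuous $g:Q'\times[0,1]^J\to Q$ with
$$g(y,0)=\Pi y+V(y),\qquad g(y,\mathbf e_j)=y^j.$$

For each $i\le d$, use Lemma 4.2 to approximate $1/(g_i-\frac12)-\frac12>0$ by a static response to $(y,e)$. Let this response drive one more gate, with leak $\frac12$ and $\Theta=0$. Let $G_i$ be $\frac12$ plus the signal of that gate. Then $G_i\in[\frac12,\frac52]$ at all times, and the static response $\tilde g$ of $G$ can be made $\varepsilon'$-close to $g$.

Using further gates fed only by $y$, choose $U_o$ with a positive static response $\tilde U$ close to $(1-\psi)/\psi^{1+q}$ on $Q'$. We require that the unique root $x=\tilde\psi(y)\in(0,1)$ of
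$$x+\tilde U(y)x^{1+q}=1\tag{8}$$
be within $\varepsilon'$ of $\psi(y)$.

Finally, for each $i$ add two amplifiers with leak $\delta^2$. The first has drive $(1-\delta)y_i+\delta G_i$ and value $z_i$. The second is driven by the signal of the first, and its own signal is $y_i$. Then $(y_i,z_i,G_i)$ satisfies (6).

Keep the gates fixed and let $\delta\to0$. All errors below are uniform over solutions. By Lemma 4.3, $y\in Q'$ and $|y(t)-y(s)|\le C\delta(1+|t-s|)$.

*The gates.* We have
$$G(t)=\tilde g(y(t),e(t))+o(1)\qquad\text{for }|t-t_*|\ge\delta^{-1/2}.\tag{9}$$
Indeed, translate any sequence of such times to $0$. Along a subsequence, $(y,e)$ converges boundedly and pointwise to a constant. By dominated convergence, each gate in turn converges to its static value.

*The output.* In the same way, for translates by arbitrary times, $y$ converges along a subsequence to a constant $y_\infty$, and $U_o$ converges to $u=\tilde U(y_\infty)>0$. The functions $\ell_o$ are equicontinuous. Any limit $\ell$ is bounded away from $0$ and satisfies
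$$\frac1{\ell(t)}=1+\frac u{\Gamma(1+q)}\int_0^\infty e^{-r}\Big(\int_{t-r}^t\ell\Big)^qdr.$$
If $q=0$, then $\ell\equiv\tilde\psi(y_\infty)$. If $q>0$, differentiation gives
$$\ell'(t)=\frac{qu\,\ell(t)^2}{\Gamma(1+q)}\int_0^\infty e^{-r}\Big(\int_{t-r}^t\ell\Big)^{q-1}\big(\ell(t-r)-\ell(t)\big)\,dr.$$
Some limit of translates of $\ell$ solves the same equation and attains $\sup\ell$ at $0$. Its derivative vanishes there, so it is constant on $(-\infty,0]$. Hence $\sup\ell$ solves (8) at $y_\infty$. So does $\inf\ell$, and again $\ell\equiv\tilde\psi(y_\infty)$. This proves (c) for small $\delta$.

*The orbit.* Put $c=\delta/(2+2q)$, $\hat y(s)=y(s/c)$ and $\hat e(s)=e(s/c)$. Integrate the formula for $z'$ in Lemma 4.3 over an interval of length at most $1/c$. Replacing convolution with $W$ by multiplication by its mass costs
$$O\Big(\int\min(\delta|r|,1)\,|W|(dr)\Big)=o(1).$$
Together with (9), this gives, for all $s\in\mathbb R$ and $r\ge0$,
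$$\hat y(s)-\hat y(s-r)=\int_{s-r}^s\big(\tilde g(\hat y,\hat e)-\hat y\big)+(1+r)\,o(1).\tag{10}$$
Multiplying by $e^{-r}$ and integrating in $r$ yields
$$\hat y(s)=\int_0^\infty e^{-r}\,\tilde g\big(\hat y(s-r),\hat e(s-r)\big)\,dr+o(1).$$
Since $cR\to0$, this proves (b). It also shows that $\hat y$ stays within $\varepsilon'+o(1)$ of $Q$. After time $cR$, the integrand in (10) is therefore within $2\varepsilon'+o(1)$ of $V(\hat y)$. This proves (a). ∎

### 4.3 Realising the circuit with colours

We turn to Theorems 2.1 and 3.2. Let $y^1,\dots,y^J$ be the atoms of $\nu$. After an affine change of coordinates, a linear change of time and a small change of $\psi$, the hypotheses of Proposition 4.4 hold. It is also enough to obtain errors bounded by an absolute multiple of $\varepsilon$.

Choose $R$ so that a standard exponential variable lies outside $[e^{-R},e^R]$ with probability less than $\varepsilon/2$. Fix the circuit of Proposition 4.4, and let $J'$ be its number of gates. From now on, constants may depend on this circuit, on $\phi$, on $\nu$ and on $R$. Asymptotic notation refers to a parameter $\eta\to0$ with $1/\eta$ an integer.

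Let $k_0$, and then $N_0$, be sufficiently large fixed powers of $1/\eta$. Set
$$\theta=\eta^{-2J'-4},\qquad N=N_0^4,\qquad \Lambda=N^3.$$

A colour is a pair (*class*, *taste*), and $\mu=\rho\otimes\sigma$. The class matters when a vertex receives an edge, and the taste matters when it chooses its parent. Every cell is used both as a class and as a taste.

| Class | Mass $\rho$ | Taste | Mass $\sigma$ |
|---|---|---|---|
| each cell | $\eta$ | supply $0$ and selector $\sharp$ | $\eta$ each |
| coin $\mathsf c_j$, $j\le J$ | $\nu(y^j)\eta^2$ | each input and each amplifier | $\eta^3$ |
| starter $*$ | $1/N$ | the $i$th gate | $\eta^{2i+3}$ |
| bulk | the rest | output $o$ | the rest |

Each cell has two scales. For the $i$th gate, $w_a=\zeta_a=\eta^{2i+2}$. For an amplifier, $w_a=\eta^2/\theta$, and for the output, $w_o=1/\theta$. In these last two cases
$$\zeta_a=\frac{w_a}{\Gamma(1+q)m(\theta)}.$$
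Put $\lambda_b=1$ for tastes that are not cells.

Define $f^0=\gamma^0\phi+\beta^0$, with matrices indexed by the parent's class and the newcomer's taste. Their only nonzero entries are
$$\begin{aligned}
&\beta^0(\text{bulk},b)=\lambda_b,\\
&\beta^0(a,b)=\frac{\zeta_aA_{ab}}{\eta\sigma(b)},\quad \gamma^0(a,a)=\frac1{w_a}&&\text{for a cell }a,\\
&\gamma^0(a,b)=B_{ab}/\sigma(b)&&\text{for a gate }a\text{ and }b\ne a,\\
&\gamma^0(a,0)=\theta/\eta&&\text{for an amplifier }a,\\
&\beta^0(\mathsf c_j,\sharp)=\Lambda,\quad\gamma^0(\mathsf c_j,\sharp)=\Lambda^2,\quad\beta^0(*,j)=\Lambda&&\text{for }j\le J,\\
&\gamma^0(\mathsf c_i,j)=\Lambda&&\text{for }i,j\le J,\ i\ne j.
\end{aligned}$$

Take $\gamma=\gamma^0+\kappa$ and $\beta=\beta^0+\kappa$, where $\kappa$ is a small constant multiple of $1/\Lambda$. Every rule obeying (1) then satisfies
$$|f-f^0|\le(1+k)/\Lambda.\tag{11}$$
We use no other property of $f$, and all estimates are uniform in $f$. Below, $p_n(k,a)$ for a class $a$ is summed over tastes.

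Let $\mathsf c_{j_0}$ be the class of the first coin vertex, and put $Y=y^{j_0}$. Then $Y$ has law $\nu$. Let $n_*$ be the arrival time of the first starter, and put $t_*=\log(n_*/N)$. Finally, let $S_n=\sum_{i<n}\log(1+k_i)$.

**Lemma 4.5.** *For small $\eta$, the following hold together with probability at least $1-\varepsilon$.*

*(i) For every $n$, at least half of the vertices of $T_n$ are bulk.*

*(ii) For all $n\ge N_0$, the martingale parts of the class sizes, of $np_n(k,a)$ for $k\le k_0$, of $S_n$ and of $nI_n$ are at most $n^{2/3}$ in absolute value.*

*(iii) $|t_*|\le R$, and the proportion of starters is at least $\eta/(2N)$ for all $n\ge n_*$.*

*(iv) For $N_0\le n\le e^RN$, the first coin vertex has a child and no other coin vertex does.*

**Proof.** Averages of nonnegative i.i.d. variables form a reversed martingale. They therefore ever exceed $s$ times their mean with probability at most $1/s$. So (i) fails with probability $O(\eta)$. For the same reason, with probability at least $1-\eta$ the $i$th starter arrives by time $iN/\eta$ for all $i$. This gives the second part of (iii). The first part follows from the choice of $R$, since $n_*/N$ is asymptotically exponential.

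The increments in (ii) have conditional second moments $O(\log^2(\Lambda n))$. For $nI_n$, note that $f(k_n,a_n,b_n)/Z_n(b_n)$ is at most $n$, and is below $e^{-s}$ with conditional probability at most $e^{-s}$. Doob's inequality on dyadic blocks bounds the probability that (ii) fails by $O(k_0N_0^{-1/4})=o(1)$.

For (iv), with probability $1-O(\eta)$ the first coin vertex is followed by a selector before the next coin vertex and before time $\eta^{-3}\le N_0$. That selector joins the first coin vertex with probability $1-O(N/\Lambda)$.

Suppose that afterwards all other coin vertices are still leaves. A selector gives them total weight $O(N\Lambda)$, against at least $\Lambda^2/2$ for the first coin vertex. Any other taste gives each of them weight at most $1/\Lambda$. While the condition in (i) holds, each step therefore gives one of them a child with probability $O(N/\Lambda)$. The sum up to time $e^RN$ is $o(1)$. ∎

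### 4.4 Dynamics of the empirical degree distribution

Work on the event of Lemma 4.5. For $t\in\mathbb R$ put $n=\max(1,\lfloor Ne^t\rfloor)$, and define
$$\ell_b(t)=\Big(\sum_{k,a}f^0(k,a,b)p_n(k,a)\Big)^{-1},\qquad v_a(t)=\frac1{w_a}\sum_k\phi(k)p_n(k,a)$$
for tastes $b$ and cells $a$. By (i), $\ell_b\le2/\lambda_b$ at all times. Form $U_a$ and $\Theta_a$ from these signals.

Under $f^0$, a vertex of class $a$ and in-degree $k$ would receive the next edge with probability $(u_a+\vartheta_a\phi(k))/n$. The list of entries gives
$$u_a=\frac{\zeta_a}\eta U_a\ \text{ for a cell},\qquad \vartheta_a=\begin{cases}\Theta_a+\eta\ell_a&\text{for a gate},\\ \theta(\ell_0+\eta\ell_a)&\text{for an amplifier},\\ \theta\sigma(o)\ell_o&\text{for }a=o.\end{cases}\tag{12}$$
For the bulk, $u_a=\ell_o+O(\eta)$ and $\vartheta_a=0$. By (11) and $\sum_kk\bar p_n(k)\le1$, the true law of the next step differs from this one by $O(1/\Lambda)$ in total variation.

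Let $a$ be a cell or the bulk, and regard $u_a,\vartheta_a$ as given functions of time. Consider the birth process with rates $u_a(t)+\vartheta_a(t)\phi(k)$. Let $\mathcal A_t$ be its generator and $P^a_{s,t}$ its transition matrix. Put
$$\hat p_a(t,k)=\rho(a)\int_0^\infty e^{-r}P^a_{t-r,t}(0,k)\,dr.$$

**Lemma 4.6.** *For each cell and for the bulk, and for all $n\ge N_0^2$,*
$$\sum_k(1+\phi(k))\,|p_n(k,a)-\hat p_a(t,k)|\le\eta\min_{a'}\zeta_{a'}.\tag{13}$$
*Uniformly for $t\ge-\log N_0$, the signals satisfy the circuit equations up to errors $o(1)$, with $\ell_0=1+o(1)$ and inputs $\mathbf e_{j_0}\mathbf 1_{\{t<t_*\}}+o(1)$.*

**Proof.** The vector $\hat p_a$ solves
$$\partial_tp=\rho(a)\mathbf 1_{\{k=0\}}-p+p\mathcal A_t.\tag{14}$$
The coordinates $k\le k_0$ form a closed system. On it, $\mathcal A_t$ generates $\ell^1$ contractions and has norm $O(\theta k_0)$.

Subtract the martingale part from $np_n(k,a)$, interpolate linearly in $n$, and divide by $Ne^t$. Call the result $\tilde p(t,k)$. By (ii), it is within $O(N_0^{-1/3})$ of $p_n(k,a)$ for $n\ge N_0$ and $k\le k_0$. The conditional mean increment of $np_n(\cdot,a)$ is
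$$\rho(a)\mathbf 1_{\{k=0\}}+p_n(\cdot,a)\mathcal A_t+O(1/\Lambda).$$
So $\tilde p$ satisfies the truncated system (14) with an $\ell^1$ error $O(\theta k_0^2N_0^{-1/3})$. Apply Duhamel's formula from $n=N_0$. The initial discrepancy decays like $N_0/n$, and hence
$$\sum_{k\le k_0}|p_n(k,a)-\hat p_a(t,k)|=O(\theta k_0^2N_0^{-1/3})\qquad(n\ge N_0^2).$$

Fix $\bar\alpha\in(\alpha,1)$, so that $\phi(k)\le Ck^{\bar\alpha}$. The birth rates are $O(\theta(1+k)^{\bar\alpha})$. By Jensen's inequality, the mean state at age $r$ is $O((1+\theta r)^{1/(1-\bar\alpha)})$. Also $\sum_kkp_n(k,a)\le1$. The left side of (13) is therefore
$$O\big(\theta k_0^3N_0^{-1/3}+\theta^{1/(1-\bar\alpha)}k_0^{\bar\alpha-1}\big).$$
Each $\zeta_a$ is at least a fixed power of $\eta$. Choosing $k_0$ and then $N_0$ large enough gives (13).

Now let $a$ be a cell. Since $u_a=O(\eta)$, we have $\hat p_a(t,0)=\eta(1+O(\eta))$. Splitting at the time of the first jump gives
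$$\sum_k\phi(k)\hat p_a(t,k)=(1+O(\eta))\,\zeta_a\int_0^\infty e^{-r}U_a(t-r)\,(P^a_{t-r,t}\phi)(1)\,dr.\tag{15}$$
For $k\ge1$, the rates lie between $\vartheta_a\phi(k)$ and $(\vartheta_a+u_a)\phi(k)$. By monotone coupling,
$$m\Big(\int_{t-r}^t\vartheta_a\Big)\le(P^a_{t-r,t}\phi)(1)\le m\Big(\int_{t-r}^t(\vartheta_a+u_a)\Big).\tag{16}$$
Lemma 4.1 and (12), (13), (15), (16) show that $v_a=O(1)$ for $n\ge N_0^2$.

The scales were chosen so that $\zeta_a/\sigma(b)=O(\eta)$ whenever $A_{ab}>0$ or $B_{ab}>0$. For an amplifier, $\gamma^0(a,0)w_a=\eta$. By (ii), each cell contains at most $2\eta n$ vertices and the bulk contains $(1-O(\eta))n$. Consequently, for $n\ge N_0^2$,
$$1/\ell_0=1+O(\eta),\qquad 1/\ell_a=\lambda_a+v_a+O(\eta)\quad\text{for each cell }a.\tag{17}$$

Insert (12) and (17) into (15) and (16). For a gate, continuity of $m$ gives (5) up to $o(1)$. For the other cells, use that $m(\theta\tau)/m(\theta)\to\tau^q$ locally uniformly in $\tau>0$, and that $\ell_o$ is bounded below by (17). In all cases the bound in Lemma 4.1 dominates the integrands. It also makes the times with $n<N_0^2$ negligible when $t\ge-\log N_0$.

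It remains to check the inputs. Let $N_0^2\le n<n_*$. By (iv), no coin vertex contributes to $1/\ell_{j_0}$, so $\ell_{j_0}=1+O(\eta)$ as in (17). For $j\ne j_0$, the first coin vertex contributes at least $\Lambda/(e^RN)$ to $1/\ell_j$. For $n\ge n_*$, (iii) gives $1/\ell_j\ge\Lambda\eta/(2N)$ for every $j$. Both lower bounds tend to infinity. ∎

### 4.5 Proof of Theorem 2.1

For small $\eta$, on the event of Lemma 4.5, the signals of the tree satisfy conclusions (a)–(c) of Proposition 4.4 for $t\ge0$, with $j=j_0$ and error $2\varepsilon$.

To see this, suppose that one of them fails along a sequence $\eta\to0$. Each failure involves a time window of bounded length based at some $t\ge0$, with $t=0$ in case (b). Translate $t$ to $0$. Along a subsequence, $j_0$ is constant and the translated switching times converge in $[-\infty,R]$, or in $[-R,R]$ in case (b). Lemma 4.6 and the compactness principle then give a solution of the circuit that contradicts the proposition.

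Thus $s\mapsto y(s/c)$ is a $2\varepsilon$-orbit starting within $2\varepsilon$ of $Y$. Let $n\ge N$, $t=\log(n/N)$ and $x_n=\psi(y(t))$. Since $\ell_o\le2$, conclusion (c) gives
$$\int_0^\infty e^{-r}\,|\ell_o(t-r)-x_n|\,dr\le2\varepsilon+2e^{-1/\varepsilon}\le4\varepsilon.\tag{18}$$

By (13) for the bulk, $\bar p_n$ is within $O(\eta)$ of the mixture
$$\int_0^\infty e^{-r}\,\mathrm{Poisson}\Big(\int_{t-r}^t\ell_o\Big)\,dr.$$
Replacing $\ell_o$ by the constant $x_n$ turns this mixture into $\mathsf g_{x_n}$. Two Poisson laws differ in total variation by at most the difference of their means. So (18) gives $\|\bar p_n-\mathsf g_{x_n}\|\le4\varepsilon+O(\eta)$. ∎

### 4.6 Proofs of Theorem 3.2 and Corollary 3.3

Stay on the same event and put $L=(1+q)\log\theta$, which tends to infinity. By (3), the conditional mean increment of $-nI_n$ is $-H(\mu)+\sum_b\mu(b)D_n(b)$. Here $H(\mu)=o(1)$, the sum runs over colours, and
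$$D_n(b)=\sum_{k,a}p_n(k,a)\frac{f(k,a,b)}{Z_n(b)}\log\frac{f(k,a,b)}{Z_n(b)}\ge0.$$

*A bound for every colour.* We have $S_n=\sum_v\log(d_n(v)!)$, so
$$\sum_k\bar p_n(k)\,k\log(1+k)\le C(1+S_n/n).$$
For $k>\Lambda^{3/(1-\bar\alpha)}$, (11) gives $f\le Ck/\Lambda$. Hence, for every colour $b$,
$$\mathbb E[\log(1+k_n)\mid T_n,\ b_n=b]\le C\log\Lambda+\frac C\Lambda\Big(1+\frac{S_n}n\Big).$$
Trivially $S_n\le n\log N_0$ for $n\le N_0$. Induction using (ii) now shows that $S_n/n=O(\log\Lambda)$ for all $n$. Since $f/Z_n\le C\Lambda^2(1+k)$, it follows that $D_n(b)=O(\log\Lambda)=O(L)$. In particular, the tastes other than $o$ contribute $O(\eta L)$ in total.

*The output taste.* Let $b$ have taste $o$, and let $n\ge N_0^2$. For $x,x'\ge0$,
$$|x\log x-x'\log x'|\le|x-x'|^{1/2}+|x-x'|\big(1+\log^+\max(x,x')\big).$$
By (11) and the bound on $S_n$, we may therefore replace $f\log f$ by $f^0\log f^0$ at a cost $o(1)$. For this taste, $f^0$ equals $1$ on the bulk, $\theta\phi(k)$ on class $o$, and $0$ elsewhere. Thus
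$$D_n(b)=\frac{\Sigma}{Z_n(b)}+O(1),\qquad \Sigma=\sum_{k\ge1}p_n(k,o)\,\theta\phi(k)\log(\theta\phi(k)).$$

The weights $p_n(k,o)\theta\phi(k)$ sum to $v_o=O(1)$. By (12) and (13), $\sum_{k\ge1}p_n(k,o)=O(\zeta_o)$. The log-sum inequality and $m(\theta)=\theta^{q+o(1)}$ give
$$\Sigma\ge v_o\log(1/\zeta_o)-O(1)=(v_o+o(1))L.$$
For any $\alpha'\in(\alpha,1)$ we have $\sum_kp_n(k,o)\phi(k)^{1/\alpha'}=O(1)$, because the mean in-degree is at most $1$. Jensen's inequality then gives
$$\Sigma\le\frac{\alpha'v_o}{1-\alpha'}\log\frac{C\theta^{1/\alpha'}}{v_o}=\frac{v_o\log\theta}{1-\alpha'}+O(1).$$
Let $\alpha'\downarrow\alpha$ and recall that $1+q=1/(1-\alpha)$. We find $\Sigma=(v_o+o(1))L$. By (17), $D_n(b)=(1-\ell_o+o(1))L$.

Sum the conditional means and use (ii). The steps before $N_0^2$ are negligible for $n\ge N$. Uniformly in $n\ge N$,
$$-\frac{I_n}L=\int_0^\infty e^{-r}\big(1-\ell_o(t-r)\big)\,dr+o(1).$$
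Theorem 3.2 now follows from (18). ∎

**Proof of Corollary 3.3.** For the second class of rules, take $\phi(k)=\min(k,2)$ and $f=\gamma\phi+\beta+\kappa k$, which obeys (1). In either class, apply Theorems 2.1 and 3.2 with a much smaller tolerance and a smooth compactly supported $V$.

By Gronwall's inequality, an approximate orbit stays close to a true orbit on every window of fixed length. If it starts near an asymptotically stable point or cycle, it therefore remains near that set forever.

For (a), let the unit circle in $\mathbb R^2$ be an attracting cycle, start on it, and let $\psi(y)=(1+y_1)/2$ there. Recall that $\mathsf g_x(0)=1/(1+x)$.

For (b), round $\chi$ to a fine finite grid in $[0,1]$, and let $\nu$ be the law of the rounded value. Choose $V$ on $\mathbb R$ with a sink at each grid point, and let $\psi(y)=y$ on $[0,1]$.

For (c), approximate $\chi$ uniformly, with high probability, by one of finitely many continuous paths $\chi^j$. Start at the corresponding point $(0,j)\in\mathbb R^2$. Let $V=(1,0)$ on a large box, and let $\psi(s,j)=\chi^j(s)$. ∎

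### 4.7 Proof of Theorem 3.1

Multiplying $f(\cdot,\cdot,b)$ by a constant does not change the model. So we may assume that $\sum_a\beta(a,b)\mu(a)=1$ for every $b$. The map $F$ sends the simplex into its interior, and Brouwer's theorem gives an interior fixed point $x^*$.

The main step is the inequality
$$\sum_a\frac{x'_a}{x_a}F_a(x)+\sum_a\frac{x_a}{x'_a}F_a(x')>2\qquad\text{for interior points }x\ne x'.\tag{19}$$
It is a form of the "law of demand" of mathematical economics; compare (Quah, 2000). We give a direct proof.

Fix $b$, and write $Z=Z_b(x)\ge1$ and $Z'=Z_b(x')\ge1$. Put
$$r=\sum_a\beta(a,b)\mu(a)\frac{x'_a}{x_a},\qquad r'=\sum_a\beta(a,b)\mu(a)\frac{x_a}{x'_a}.$$
The Cauchy–Schwarz inequality gives $rr'>1$, so $r/Z+r'/Z'>2/\sqrt{ZZ'}$. The coefficient of $\mu(b)$ on the left of (19) is therefore
$$\frac{Z'-1+r}Z+\frac{Z-1+r'}{Z'}>2+\frac{(Z-Z')^2-(\sqrt Z-\sqrt{Z'})^2}{ZZ'}\ge2.$$
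This proves (19).

Take $x'=x^*$, so that the second sum in (19) equals $1$. Along the flow $\dot x=F(x)-x$ we get
$$\frac d{dt}H(x^*\|x)=1-\sum_a\frac{x^*_a}{x_a}F_a(x)<0\qquad(x\ne x^*).$$
The flow enters the interior immediately. Hence $\{x^*\}$ is the only nonempty compact invariant subset of the simplex, and the fixed point is unique.

Let $x^{(n)}$ be the empirical law of $a_1,\dots,a_{n-1}$. By the strong law for the colours, almost surely
$$x^{(n+1)}-x^{(n)}=\frac1n\Big(F(x^{(n)})-x^{(n)}+\Delta_n+o(1)\Big),$$
where the $\Delta_n$ are bounded martingale differences. For a bounded recursion of this form with Lipschitz drift, the set of limit points is almost surely compact and invariant under the flow (Benaïm, 1999, Sections 4–5). So $x^{(n)}\to x^*$, and $Z_n(b)\to Z_b(x^*)$.

Put $\bar f_n(k,a)=\sum_b\mu(b)f(k,a,b)/Z_n(b)$, which tends to $\bar f(k,a)$. The recursion for $p_n(k,a)$ has drift
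$$\mu(a)\mathbf 1_{\{k=0\}}+\bar f_n(k-1,a)p_n(k-1,a)-\big(1+\bar f_n(k,a)\big)p_n(k,a),$$
where the middle term is absent for $k=0$. Induction on $k$ gives $p_n(k,a)\to p^*(k,a)$. The mean in-degree is at most $1$, so the convergence holds in total variation. The martingale strong law then gives $M_n\to M^*$ pointwise.

It remains to prove uniform integrability. Write $\bar f(k,a)=u_a+\vartheta_ak$. The fixed point equation reads $x_a^*=u_a\mu(a)+\vartheta_ax_a^*$ with $u_a>0$, so $\vartheta_a<1$. Choose $\bar\vartheta>\max_a\vartheta_a$ and $s\in(0,\frac12)$ with $\bar\vartheta(1+s)<1$. Let
$$S'_n=\sum_{i<n}(1+k_i)^s\ \ge\ \frac1{1+s}\sum_vd_n(v)^{1+s}.$$
For large $n$, its conditional mean increment is
$$\sum_{k,a}p_n(k,a)\bar f_n(k,a)(1+k)^s\le C+\bar\vartheta(1+s)\frac{S_n'}n.$$
Its increments are at most $n^s$, so its martingale part is almost surely $o(n)$. Induction now gives $\sup_nS_n'/n<\infty$ almost surely.

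Hence $M_n\to M^*$ in total variation, and $\langle M_n,\log f\rangle$ converges to the finite limit $\langle M^*,\log f\rangle$. Substituting in (3),
$$I_n\to H(\mu)-\sum_{k,a,b}M^*(k,a,b)\log\frac{f(k,a,b)}{Z_b(x^*)}=H(\mu)-H(M^*\,\|\,p^*\otimes\mu).\qquad∎$$
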